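\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\xkd}{x_k^{\delta}}
\newcommand{\xstop}{x_{k_*}^{\delta}}
\newcommand{\xbar}{x_{\bar k}^{\delta}}
\newcommand{\yd}{y^{\delta}}
\newcommand{\ared}{\mathit{ared}}
\newcommand{\pred}{\mathit{pred}}

\begin{document}

\title{On a short convergence proof for a regularizing trust-region method
for ill-posed nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the local convergence and regularization
theorem for the trust-region method of Bellavia, Morini and Riccietti. The step is
controlled by the triangle inequality, with no spectral analysis, and one estimate,
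obtained from the solution nearest to an iterate, serves both exact and noisy data.
Two assertions of the original statement need a correction, as we show by an example.
\end{abstract}

\noindent{\bf Keywords:} ill-posed nonlinear systems, trust-region methods,
discrepancy principle, Fej\'er monotonicity.

\section{Introduction}
An iterative method for an ill-posed problem is expected to converge when the data are
exact and, if suitably stopped, to return a point close to a solution when they are
slightly perturbed. This work is about proving these two properties, as simply as
possible, for a trust-region method.

Consider the system
\begin{equation}\label{prob}
F(x)=y,
\end{equation}
where $F:\mathbb{R}^n\to\mathbb{R}^n$ is of class $C^1$, and suppose that $y$ is known
only through a vector $\yd$ with $\|y-\yd\|\le\delta$. Given $\tau>1$, the discrepancy
principle stops a sequence of iterates $\xkd$ at
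\begin{equation}\label{disc}
k_*=k_*(\delta)=\inf\{k\ge0:\ \|F(\xkd)-\yd\|\le\tau\delta\}.
\end{equation}
We use (\ref{disc}) for $\delta=0$ as well. In that case $k_*=\infty$ unless some
iterate solves (\ref{prob}).

Hanke \cite{hanke} showed that the Levenberg-Marquardt method is regularizing if each
step reduces the norm of the linearized residual by a fixed factor $q$. Bellavia,
Morini and Riccietti \cite{bmr} replaced this implicit rule by an explicit bound on a
trust-region radius. Their main result, Theorems 4.1 and 4.2 in \cite{bmr}, says that
near a solution the trust region is active, the error decreases, the multipliers are
bounded, and the method is convergent and regularizing. The proof studies the step as a
function of the multiplier by means of a singular value decomposition, and compares the
multiplier with the root of Hanke's scalar equation. It then calls on the Cauchy
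decrease estimate \cite[Theorem 6.3.1]{cgt}, on the monotonicity estimate and the
Cauchy-sequence argument in \cite[Proposition 4.1, Theorem 4.2]{kns}, and on
\cite[Theorem 2.3]{hanke}.

Later analyses of related methods keep most of these tools. Bellavia, Donatelli and
Riccietti \cite[\S4]{bdr} follow the same spectral route. Leit\~ao, Margotti and Svaiter
\cite{lms} let the Levenberg-Marquardt parameter vary in a range; working in Hilbert
spaces, they use the Cauchy-sequence argument for exact data and a stability theorem,
proved by repeated extraction of subsequences, for noisy data. The closest to our
approach is the finite-dimensional study of Filippozzi, Boos, Gon\c{c}alves and Baz\'an
\cite{fbgb}, who prove convergence for exact data by applying monotonicity to an
accumulation point. Their method has no trust region, and they rely on a generalized
singular value decomposition and, for noisy data, on continuity of the parameter and a
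case distinction on the stopping index.

Our contribution is a proof of the result of \cite{bmr} which takes from the literature
only the optimality conditions of the trust-region subproblem. It rests on three
observations. First, the bound on the radius gives both the required lower bound on the
linearized residual and the positivity of the multiplier by the triangle inequality, so
Hanke's equation never enters. Second, the acceptance test can be read directly as a
bound on the multiplier. Third, the error decreases with respect to the solution nearest
to any given iterate, so all later iterates stay within twice its distance from the
solution set. We use the finite dimension of the space, which is the setting of
\cite{bmr}, and make no claim about Hilbert spaces.

Several ingredients are known. The computation in Lemma \ref{one}(i) goes back to
\cite{hanke}; see also \cite[Lemma 3.1]{lms}. The triangle inequality is applied to the
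linearized residual in \cite[Proposition 2.5]{lms}, there to bound the step from below.
That a large multiplier forces acceptance is familiar for Levenberg-Marquardt methods
with a ratio test, see e.g.\ \cite{bdk}, and the use of a nearest point is a standard
device for Fej\'er monotone sequences \cite{bb}.

Two assertions in the arXiv text of \cite{bmr}, whose numbering we follow, are false if
read literally. The iterates are said to remain in the ball $B_\rho(\xbar)$; they remain
in $B_\rho(x^\dagger)\subset B_{2\rho}(\xbar)$, and may leave the former ball. Further,
$\xstop$ is said to converge to a solution as $\delta\to0$. We prove that it always
converges to the set of solutions, and that it has a single limit if the solution is
locally unique, or if the radius rule is continuous and the acceptance test has no ties.
In general there is no single limit. As far as we recall, the journal version of
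\cite{bmr}, which we could not consult, also enlarges the ball and excludes ties, and we
claim no novelty for these amendments.

We recall the method and estimate its steps in \S\ref{method}, and prove the theorem in
\S\ref{local}. The example in \S\ref{example} justifies the two corrections and plays no
part in the proof.

\medskip
{\bf Notations.} Norms are Euclidean, $B_\rho(x)$ is the open ball with centre $x$ and
radius $\rho$, and $J$ is the Jacobian of $F$. All runs start from the same point $x_0$
and use the same parameters, and we write $x_k$ for $x_k^0$. We set
$$
r_k=F(\xkd)-\yd,\qquad J_k=J(\xkd),\qquad B_k=J_k^TJ_k,\qquad g_k=J_k^Tr_k .
$$

\section{The regularizing trust-region method}\label{method}
Given a radius $\Delta>0$, a {\em trial step} at $\xkd$ is a solution $p$ of
\begin{equation}\label{TR}
\min_{\|p\|\le\Delta}\ \tfrac12\|r_k+J_kp\|^2 .
\end{equation}
By the optimality conditions for this convex problem \cite[\S7.2]{cgt}, there is a
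multiplier $\lambda\ge0$ such that
\begin{equation}\label{kkt}
(B_k+\lambda I)p=-g_k,\qquad \lambda(\Delta-\|p\|)=0 .
\end{equation}
In terms of the linearized residual $s=r_k+J_kp$, the first equation reads
\begin{equation}\label{kkt2}
\lambda p=-J_k^Ts .
\end{equation}
With $r_+=F(\xkd+p)-\yd$, the actual and predicted reductions are
$$
\ared=\tfrac12\|r_k\|^2-\tfrac12\|r_+\|^2,\qquad
\pred=\tfrac12\|r_k\|^2-\tfrac12\|s\|^2 .
$$
For $k<k_*$ and $g_k\ne0$, the iteration of \cite[Algorithm 3.1]{bmr} is as follows.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 2.1: one iteration of the method of \cite{bmr}}\\[1ex]
Parameters: $q,\eta,\gamma\in(0,1)$ and $0<C_{\min}<C_{\max}$, with $\tau>1/q$ if
$\delta>0$.
\begin{enumerate}
\item Pick $\Delta$ with
$\displaystyle C_{\min}\le\frac{\Delta}{\|g_k\|}\le
\min\Big\{C_{\max},\frac{1-q}{\|B_k\|}\Big\}$.
\item Solve (\ref{TR}). As long as $\ared/\pred<\eta$, reject the trial step, replace
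$\Delta$ by $\gamma\Delta$ and solve (\ref{TR}) again.
\item Call $p_k$ and $\lambda_k$ the accepted step and its multiplier, and put
$x_{k+1}^\delta=\xkd+p_k$.
\end{enumerate}}}
\end{center}

As in \cite{bmr}, it is understood that $C_{\min}$ is small enough for Step 1 to be
possible. The next lemma contains all we need to know about (\ref{TR}). Its first
inequality is the $q$-condition of \cite{bmr}.

\begin{lemma}\label{step}
If $g_k\ne0$, every trial step of Algorithm 2.1 satisfies $\lambda>0$, $\|p\|=\Delta$ and
\begin{equation}\label{three}
\|s\|\ge q\|r_k\|,\qquad q\|g_k\|\le\lambda\Delta\le\|g_k\|,\qquad
\pred\ge\lambda\|p\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Step 1 and $\|B_k\|=\|J_k\|^2$,
$$
\|B_kp\|\le(1-q)\|g_k\|,\qquad
\|J_kp\|\le(1-q)\frac{\|g_k\|}{\|J_k\|}\le(1-q)\|r_k\| .
$$
The triangle inequality gives $\|s\|\ge q\|r_k\|$ and
$\lambda\|p\|=\|g_k+B_kp\|\ge q\|g_k\|$. Hence $\lambda>0$, and $\|p\|=\Delta$ by
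(\ref{kkt}). Next, $\lambda\|p\|^2\le p^T(B_k+\lambda I)p=-g_k^Tp\le\|g_k\|\|p\|$.
Finally, expanding $\|r_k\|^2=\|s-J_kp\|^2$ and using (\ref{kkt2}) gives
$\pred=\lambda\|p\|^2+\frac12\|J_kp\|^2$.
\end{proof}

\section{Local behaviour of the iterates}\label{local}
We work under Assumption 4.1 of \cite{bmr}, restated below. The bound on $J$ over a
level set, also assumed there, will not be used.

\begin{assumption}\label{A}
There are an iteration index $\bar k\le k_*$, a solution $x^\dagger$ of (\ref{prob}) and
constants $\rho,c>0$ such that
\begin{equation}\label{cone}
\|F(x)-F(\tilde x)-J(x)(x-\tilde x)\|\le c\|x-\tilde x\|\,\|F(x)-F(\tilde x)\|
\end{equation}
for all $x,\tilde x\in B_{2\rho}(\xbar)$, and $R=\|\xbar-x^\dagger\|$ satisfies $R<\rho$ and
\begin{equation}\label{close}
R<\frac qc\quad\mbox{if }\delta=0,\qquad\quad
R<\frac{q\tau-1}{c(1+\tau)}\quad\mbox{if }\delta>0 .
\end{equation}
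\end{assumption}

Put $\sigma=cR$ if $\delta=0$, and $\sigma=cR+(1+cR)/\tau$ if $\delta>0$. In both cases
(\ref{close}) says that $\sigma<q$, so $\kappa=2q(q-\sigma)$ is positive. Let $\Omega$
be the closure of $B_\rho(x^\dagger)$. It lies in $B_{2\rho}(\xbar)$, so (\ref{cone})
holds on $\Omega$. We define
$$
L=\max_{x\in\Omega}\|J(x)\|,\qquad S=\{z\in\Omega: F(z)=y\},\qquad
d(x)=\min_{z\in S}\|x-z\| .
$$
Since $\Omega$ is compact and $F$ is continuous,
\begin{equation}\label{compact}
\xi_i\in\Omega,\quad F(\xi_i)\to y\qquad\Longrightarrow\qquad d(\xi_i)\to0 ,
\end{equation}
because every accumulation point of such a sequence is in $S$.

We first examine a single iteration, for exact and noisy data at once.

\begin{lemma}\label{one}
Let Assumption \ref{A} hold, $k<k_*$ and $\|\xkd-x^\dagger\|\le R$. Then
\begin{description}
\item[\rm(i)] $g_k\ne0$ and, for every $z\in S$ with $\|\xkd-z\|\le R$, every trial step
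satisfies
\begin{equation}\label{fejer}
\|\xkd+p-z\|^2\le\|\xkd-z\|^2-\frac{\kappa}{\lambda}\|r_k\|^2 ;
\end{equation}
\item[\rm(ii)] Step 2 terminates, and
$$
\lambda_k\le\bar\lambda=\max\Big\{\frac1{C_{\min}},\frac{\Lambda}{\gamma q}\Big\},
\qquad\mbox{where}\quad \Lambda=\frac{cL(L\rho+\delta)}{1-\eta}.
$$
\end{description}
\end{lemma}
\begin{proof}
(i) Write $x=\xkd$ and $e=r_k+J_k(z-x)$. By (\ref{cone}) and $\|r_k\|>\tau\delta$,
$$
\|e\|\le\delta+cR\|F(x)-y\|\le\delta+cR(\|r_k\|+\delta)\le\sigma\|r_k\| .
$$
If $g_k$ were zero, the choice $z=x^\dagger$ would give
$\|r_k\|^2=r_k^Te\le\sigma\|r_k\|^2$, which is impossible. So Lemma \ref{step} applies.
From (\ref{kkt2}), $J_k(x+p-z)=s-e$ and $\|s\|\ge q\|r_k\|$ we obtain
\begin{align*}
\|x-z\|^2-\|x+p-z\|^2&\ge-2p^T(x+p-z)=\frac2\lambda\,s^T(s-e)\\
&\ge\frac2\lambda\|s\|\big(\|s\|-\sigma\|r_k\|\big)\ge\frac\kappa\lambda\|r_k\|^2 .
\end{align*}

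(ii) By (\ref{fejer}) with $z=x^\dagger$, every trial point $x+p$ lies in $\Omega$,
where $F$ is Lipschitz continuous with constant $L$. Thus $\|r_+\|\le L\rho+\delta$, and
$\|r_+-s\|\le cL\|p\|^2$ by (\ref{cone}). If $p$ is rejected, then by (\ref{three})
$$
(1-\eta)\lambda\|p\|^2<\pred-\ared=\tfrac12\|r_+\|^2-\tfrac12\|s\|^2
\le r_+^T(r_+-s)\le(1-\eta)\Lambda\|p\|^2 .
$$
So a rejected step has $\lambda<\Lambda$, and hence $\Delta>q\|g_k\|/\Lambda$ by
(\ref{three}). Step 2 therefore ends with
$\Delta\ge\min\{C_{\min},\gamma q/\Lambda\}\|g_k\|$, and
$\lambda_k\le\|g_k\|/\Delta\le\bar\lambda$.
\end{proof}

The next theorem covers \cite[Theorem 4.1]{bmr} and the part of
\cite[Theorem 4.2]{bmr} that concerns a fixed noise level.

\begin{theorem}\label{main}
Let $\delta\ge0$ and let Assumption \ref{A} hold. Then, for $\bar k\le k<k_*$,
Algorithm 2.1 is well defined and
\begin{description}
\item[\rm(i)] $\lambda_k>0$, so the trust region is active, and
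$\xkd\in B_\rho(x^\dagger)\subset B_{2\rho}(\xbar)$;
\item[\rm(ii)] $\|x_{k+1}^\delta-x^\dagger\|<\|\xkd-x^\dagger\|$;
\item[\rm(iii)] $\lambda_k\le\bar\lambda$.
\end{description}
Moreover,
\begin{description}
\item[\rm(iv)] for all integers $j,k$ with $\bar k\le j\le k\le k_*$,
\begin{equation}\label{tail}
\|\xkd-x_j^\delta\|\le2\,d(x_j^\delta);
\end{equation}
\item[\rm(v)] if $\delta>0$ then $k_*$ is finite, and if $\delta=0$ the iterates reach,
or converge to, a solution $x^*\in S$ of (\ref{prob}).
\end{description}
\end{theorem}
\begin{proof}
(i)--(iii) These follow by induction on $k$ from Lemma \ref{one} with $z=x^\dagger$ and
from Lemma \ref{step}. In particular, all iterates from $\xbar$ on are within distance
$R$ of $x^\dagger$.

(iv) Let $z\in S$ be nearest to $x_j^\delta$. Then
$\|x_j^\delta-z\|=d(x_j^\delta)\le\|x_j^\delta-x^\dagger\|\le R$. By (\ref{fejer}) and
induction on $k$, we have $\|\xkd-z\|\le d(x_j^\delta)$ for $j\le k\le k_*$, and
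(\ref{tail}) follows from the triangle inequality.

(v) Summing (\ref{fejer}) with $z=x^\dagger$ gives
\begin{equation}\label{sum}
\sum_{\bar k\le k<k_*}\frac{\|r_k\|^2}{\lambda_k}\le\frac{R^2}{\kappa}.
\end{equation}
If $k_*$ is finite there is nothing to prove. Otherwise $r_k\to0$ by (iii), and
$\|r_k\|>\tau\delta$ forces $\delta=0$. Then $d(x_k)\to0$ by (\ref{compact}), so
$\{x_k\}$ is a Cauchy sequence by (\ref{tail}), and its limit lies in $S$.
\end{proof}

We now let the noise level tend to zero. The first claim below holds however the radii
are picked in Step 1, and it allows $\bar k$ to depend on $\delta$.

\begin{theorem}\label{noise}
Let Assumption \ref{A} hold for all small $\delta>0$, with the same $x^\dagger$ and $\rho$.
\begin{description}
\item[\rm(i)] As $\delta\to0$, $d(\xstop)\to0$. Thus every sequence of noise levels
tending to zero has a subsequence along which $\xstop$ converges, and every such limit
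solves (\ref{prob}). If $S=\{x^\dagger\}$, then $\xstop\to x^\dagger$.
\item[\rm(ii)] Suppose that the assumption holds for $\delta=0$ too, with $x^\dagger$,
$\rho$ and $\bar k$ independent of $\delta$. Suppose that, for each $k$, the radius in
Step 1 is a continuous function of $\yd$ and of the iterates and radii computed so far,
and that no trial step of the run with exact data has $\ared/\pred=\eta$. Then
$\xstop\to x^*$ as $\delta\to0$, with $x^*$ as in Theorem \ref{main}.
\end{description}
\end{theorem}
\begin{proof}
(i) We have $\xstop\in\Omega$ and $\|F(\xstop)-y\|\le(1+\tau)\delta$, so
(\ref{compact}) applies.

(ii) By Lemma \ref{step}, the solutions of (\ref{TR}) form a convex subset of a sphere,
that is, a single point. Since a limit of solutions solves the limit problem, the trial
step depends continuously on $(\xkd,\yd,\Delta)$, and so does $\ared/\pred$. Now let
$k<k_*(0)$ and suppose that $\xkd\to x_k$. Since $F(x_k)\ne y$, for small $\delta$ the
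noisy run does not stop at $k$. The finitely many tests in Step 2 are strict inequalities
for exact data, so they have the same outcomes for small $\delta$, and
$x_{k+1}^\delta\to x_{k+1}$. By induction, for each integer $j\le k_*(0)$ we have
$j\le k_*(\delta)$ for small $\delta$, and $x_j^\delta\to x_j$. If also $j\ge\bar k$,
then (\ref{tail}) gives
$$
\limsup_{\delta\to0}\|\xstop-x^*\|\le2d(x_j)+\|x_j-x^*\|\le3\|x_j-x^*\| .
$$
Take $j=k_*(0)$ if this is finite, and let $j\to\infty$ otherwise.
\end{proof}

This completes the proof of the result of \cite{bmr}. A quantitative form of
(\ref{compact}) turns the same argument into rates. It uses the description of the
solution set under a cone condition from \cite[Proposition 2.1]{hns}, of which we reprove
the part we need. The constant $K$ below may be very large for an ill-posed problem.

\begin{corollary}
Let Assumption \ref{A} hold, let $A^+$ be the pseudoinverse of $A=J(x^\dagger)$, and let
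$K>2\|A^+\|$. If $\delta>0$, then $d(\xstop)\le K(1+\tau)\delta$. If $\delta=0$, there is
$\theta\in(0,1)$ such that $\|x_k-x^*\|\le2R\,\theta^{k-\bar k}$ for $\bar k\le k<k_*$.
\end{corollary}
\begin{proof}
Let $\|x-x^\dagger\|\le R$ and $z=x-A^+A(x-x^\dagger)$, so that $z-x^\dagger$ is the
orthogonal projection of $x-x^\dagger$ onto the kernel of $A$. Applying (\ref{cone}) to
the pairs $(x^\dagger,z)$ and $(x^\dagger,x)$ gives
$$
\|F(z)-y\|\le cR\|F(z)-y\|,\qquad \|A(x-x^\dagger)\|\le(1+cR)\|F(x)-y\| .
$$
As $cR<1$, we get $z\in S$ and $d(x)\le\|x-z\|\le K\|F(x)-y\|$. The first claim follows.
For $\delta=0$, inequality (\ref{fejer}) for the solution nearest to $x_k$ yields
$d(x_{k+1})^2\le\big(1-\kappa/(\bar\lambda K^2)\big)d(x_k)^2$, while
$\|x_k-x^*\|\le2d(x_k)$ by (\ref{tail}).
\end{proof}

\section{An example}\label{example}
We show that the two corrections described in the Introduction are necessary. Write
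$x=(u,v)$ and $f(x)=v/u$, and let
$$
x_0=(1,\tfrac1{10}),\qquad x^\dagger=(1,0),\qquad y=0,\qquad
\yd=(t,0),\quad |t|\le\delta\le10^{-2}.
$$
Let $F:\mathbb{R}^2\to\mathbb{R}^2$ be smooth, compactly supported, and equal to $(f,0)$
on $B_{1/2}(x_0)$. Its Jacobian is bounded, as required in \cite{bmr}. On that ball
$\nabla f(x)=(-v,u)/u^2$ and
\begin{equation}\label{ident}
J(x)(\tilde x-x)=\frac{\tilde u}{u}\big(F(\tilde x)-F(x)\big),
\end{equation}
so (\ref{cone}) holds there with $c=2$. Take $q=1/2$ and $\tau=5$. Then
$\|r_0\|\ge0.09>\tau\delta$, and Assumption \ref{A} holds with $\bar k=0<k_*$, $R=1/10$
and any $\rho\in(1/10,1/4]$. Also $\sigma\le0.44$, so $\kappa\ge0.06$.

Let $\varepsilon=10^{-3}$, $C_{\min}=\varepsilon$, $C_{\max}=1/4$ and
$\gamma=4\varepsilon$. In Step 1 use the continuous rule $\Delta=\|g_0\|/4$ for $k=0$ and
$\Delta=\varepsilon\|g_k\|$ for $k\ge1$. This is admissible because
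$\|B_k\|=\|\nabla f(\xkd)\|^2<2$ whenever $\|\xkd-x^\dagger\|\le R$. Since $g_k$ is an
eigenvector of $B_k$, every trial step equals $-\Delta g_k/\|g_k\|$. It is therefore
orthogonal to $\xkd$, and
\begin{equation}\label{pyth}
\|\xkd\|^2=\|x_0\|^2+\sum_{j<k}\|p_j\|^2 .
\end{equation}
By (\ref{ident}), the very first trial step has
$$
\frac{\ared}{\pred}=\frac{1-(1-h\beta)^2}{1-(1-h)^2},\qquad
h=\frac{1.01}{4},\qquad \beta=\Big(1+\frac{0.1-t}{40}\Big)^{-1}.
$$
As $0<\beta<1$, this ratio lies in $(0,1)$ and is strictly increasing in $t$. We choose
$\eta$ to be its value at $t=0$.

\medskip
{\em The iterates may leave $B_\rho(\xbar)$.} Let $\delta=0$. By (\ref{ident}), each step
multiplies the residual by a factor of at least $1-\frac12\cdot\frac{11}{9}>0$, so the run
is infinite. Its limit is $x^*=(u_*,0)$, with $u_*\ge\|x_0\|>1$ by (\ref{pyth}). Hence
$1/10<\|x^*-x_0\|\le2R$. The run does not depend on $\rho$, so we may take
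$\rho\in(1/10,\|x^*-x_0\|)$, and then $x_k\notin B_\rho(x_0)$ for large $k$. With $t=0$
and small $\delta>0$, such an iterate also occurs in the noisy run before it stops.

\medskip
{\em The stopped iterates may have no limit.} Let $\delta>0$. If $t=\delta$, the first
trial step is accepted, and (\ref{pyth}) gives
$$
\|\xstop\|^2-\|x_0\|^2\ge\|p_0\|^2\ge\frac{0.09^2}{16}>5\cdot10^{-4}.
$$
If $t=-\delta$, it is rejected, so $\|p_k\|\le\varepsilon\|g_k\|$ for all $k$. We also have
$\|p_k\|\le\|g_k\|/\lambda_k$ by (\ref{three}), and $\|g_k\|^2\le2\|r_k\|^2$. Thus
(\ref{pyth}) and (\ref{sum}) give
$$
\|\xstop\|^2-\|x_0\|^2\le2\varepsilon\sum_{k<k_*}\frac{\|r_k\|^2}{\lambda_k}
\le\frac{2\varepsilon R^2}{\kappa}<4\cdot10^{-4}.
$$
Along noise levels tending to zero with alternating signs of $t$, the points $\xstop$
therefore do not converge. In particular, the exclusion of ties cannot be dropped from
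Theorem \ref{noise}(ii).

\section{Conclusions}
The local theory of the trust-region method of \cite{bmr} follows from the elementary
bounds (\ref{three}) and from inequality (\ref{fejer}), used twice. With the solution
$x^\dagger$, this inequality confines the trial points and makes the squared residuals
summable. With the nearest solution it gives (\ref{tail}), which identifies the limit for
exact data and for vanishing noise. The original constants in (\ref{close}) are retained,
and the statement is amended only where the example shows that it fails.

\end{document}
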